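# NONLINEAR PROGRAMMING VIA HORIZONTAL AND VERTICAL STEPS: THE ATTAINABLE ERROR SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine exactly which positive sequences can be, from some index on, the errors $e_k$ of the local method of Coleman and Conn, under the hypotheses of their 2-step superlinear convergence theorem. Each such sequence occurs, for suitable convergent Hessian approximations, on a convex problem with five variables and two quadratic constraints. Sharp bounds on the frequency of slow steps follow. For example, if $e_{k+1}\ge ce_k^2$ for some $c>0$, then at most $\log^*N+O(1)$ of the first $N$ steps fail to reduce the error by a given factor, and this many can fail. We also characterize the error sequences of recursive quadratic programming, which form a strictly larger class.

## 1. Introduction

Consider the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \phi_i(x)\ge 0,\quad i=1,\dots,m. \tag{1.1}$$

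Near a solution $x^*$, the exact penalty method of Coleman and Conn [4], [5] takes a horizontal step based on an approximate projected Hessian, re-evaluates the active constraints, and takes a vertical step. Put $e_k=\|x^k-x^*\|$. Theorem 3 of [4] states that $e_{k+1}/e_{k-1}\to0$ if the iterates converge to a regular solution and the approximations are asymptotically exact. Powell [9] had obtained this rate for recursive quadratic programming.

Examples of Byrd [1] and Yuan [10] show that such methods need not be 1-step superlinear, and [1] covers the Coleman–Conn method itself. On the other hand, Byrd [2] proved that its intermediate points, reached after the horizontal steps, do converge 1-step superlinearly. These results leave open how irregular $\{e_k\}$ can be, and hence how far the conclusion of [4] can be strengthened.

We settle this question under the hypotheses of [4]. Three simple estimates are necessary for a positive sequence to be eventually an error sequence, and our main result is that they are sufficient. Up to constant factors, one fixed convex problem exhibits every possible behaviour. We deduce sharp bounds on the spacing of slow steps, and show that no family of estimates, each involving a fixed number of consecutive errors, describes the method completely.

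The form of the question follows the theorem of Greenbaum, Pták and Strakoš [7] on the possible convergence curves of GMRES. Prescribing the iterates and then fitting the data is also a familiar device; see [3] and, for BFGS, [8]. We know of no earlier characterization for projected Hessian methods.

## 2. Local Considerations

### a) The Algorithm

As in [4], the active set $\{1,\dots,t\}$ is taken as known, and we suppose $t<n$. Let $\Phi=(\phi_1,\dots,\phi_t)^T$, $A=(\nabla\phi_1,\dots,\nabla\phi_t)$ and $Y=A(A^TA)^{-1}$. Let the columns of $Z$ be an orthonormal basis of the null space of $A^T$, and put $P=ZZ^T$. Subscripts $k$ and $*$ denote evaluation at $x^k$ and $x^*$. All norms are 2-norms.

Given symmetric matrices $B_k$, Algorithm 1 of [4] is

$$h^k=-Z_k(Z_k^TB_kZ_k)^{-1}Z_k^T\nabla f(x^k),\qquad v^k=-Y_k\Phi(x^k+h^k),\qquad x^{k+1}=x^k+h^k+v^k. \tag{2.1}$$

Let $L(x,\lambda)=f(x)-\lambda^T\Phi(x)$ and $G=\nabla_x^2L(x^*,\lambda^*)$. A sequence $\{x^k\}_{k\ge k_0}$ obeying (2.1) is called a *run* if:

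A) $f$ and the $\phi_i$ are twice continuously differentiable;

B) $\Phi(x^*)=0$, $A_*$ has rank $t$, $\nabla f(x^*)=A_*\lambda^*$ with $\lambda^*\ge0$, and $Z_*^TGZ_*$ is positive definite;

C) $x^k\to x^*$, and $x^k\ne x^*$ for all $k$;

D) $Z_k^TB_kZ_k$ is positive definite, and $Z_k^T(B_k-G)Z_k\to0$.

Condition D) is the basis-free form of the hypothesis $Z_k^TB_kZ_k\to Z_*^TGZ_*$ of [4]. Our examples satisfy both forms for every choice of bases.

A sequence $\{e_k\}$ is *attained* by a run if $\|x^k-x^*\|=e_k$ for all large $k$.

### b) Admissible Sequences

Call a positive sequence $e_k\to0$ *admissible* if there is a nonnegative sequence $\{\omega_k\}$, called a *witness*, such that

$$\omega_k=O(e_k),\qquad \omega_{k+1}=O\big(e_k(\omega_k+e_k^2)\big),\qquad e_{k+1}=O(\omega_k)+o(e_k). \tag{2.2}$$

To test a sequence, it suffices to try

$$\omega_0=e_0,\qquad \omega_{k+1}=\min\{e_{k+1},\,Ce_k(\omega_k+e_k^2)\}$$

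for large constants $C$. Indeed, by induction, a small multiple of any witness is dominated by one of these sequences.

Throughout, we write $\rho_k=\omega_k+e_k^2$. From (2.2) we obtain in turn

$$e_{k+1}=O(e_k),\qquad \rho_{k+1}=O(e_k^2),\qquad e_{k+2}=o(e_k),\qquad \sum_{j\ge k}e_j=O(e_k). \tag{2.3}$$

The third relation is the conclusion of [4]. Estimates like those in the next lemma underlie [2] and [4], and we claim no novelty for them.

**Lemma 1**

The errors of a run are admissible, with witness $\omega_k=\|\Phi(x^k)\|$. Moreover,

$$x^{k+1}-x^*=-Z_k(Z_k^TB_kZ_k)^{-1}Z_k^TGY_k\Phi(x^k)+o(e_k). \tag{2.4}$$

**Proof**

By B) and D), the matrices $R_k=Z_k^TB_kZ_k$ and their inverses are bounded. Taylor's theorem gives

$$x^k-x^*=P_k(x^k-x^*)+Y_k\Phi(x^k)+O(e_k^2),\qquad Z_k^T\nabla f(x^k)=Z_k^TG(x^k-x^*)+o(e_k).$$

Hence, by D),

$$h^k=-P_k(x^k-x^*)-Z_kR_k^{-1}Z_k^TGY_k\Phi(x^k)+o(e_k).$$

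Since $A_k^Th^k=0$, we also have $v^k=-Y_k\Phi(x^k)+O(e_k^2)$. Adding these expressions gives (2.4), and so the third relation in (2.2). The first is immediate. The second follows from

$$\Phi(x^{k+1})=\int_0^1[A(x^k+h^k+\xi v^k)-A_k]^Tv^k\,d\xi=O(e_k\|v^k\|).\qquad\square$$

### c) The Converse

A small change in $B_k$ moves $x^{k+1}$ by only $o(e_k)$. A slow step must therefore be prepared by earlier steps, through the constraint values in (2.4). We first mark the steps that need such preparation, and then construct the run backwards.

**Lemma 2**

Let $\{e_k\}$ be admissible. After multiplying $\{e_k\}$ by a constant $K>0$, and its witness by another positive constant, we can find a set $S$ of indices and $M\ge1$ such that, with $\beta=1/(10M)$ and for large $k$:

i) $\omega_k\le e_k/20$ and $\omega_{k+1}\le\beta^4e_k\rho_k$;

ii) for $k\notin S$, $e_{k+1}=o(e_k)$;

iii) for $k\in S$, we have $k+1\notin S$, $e_{k+1}\le M\omega_k$ and $\rho_{k+1}=o(e_{k+1})$.

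If the terms $e_k$ may also be changed by factors bounded above and away from zero, we can take $M=1$.

**Proof**

Write $e_{k+1}\le C\omega_k+\varepsilon_ke_k$ with $0\le\varepsilon_k\to0$, and let

$$S=\{k:\ e_{k+1}>(2\varepsilon_k+e_{k-1}^{1/3}+e_k^{1/3})e_k\}.$$

Then ii) holds. For $k\in S$ we have $e_{k+1}\le2C\omega_k$ and $\rho_{k+1}=O(e_k^2)=o(e_{k+1})$. If $k$ and $k+1$ both belong to $S$, then

$$e_k^{5/3}<e_{k+2}\le2C\omega_{k+1}=O(e_k^2),$$

which is impossible for large $k$.

Scale the witness so that $\omega_k\le e_k/20$, and choose $M$ to satisfy iii). For the last assertion of the lemma, divide $e_{k+1}$ by $M$ for each $k\in S$, and then replace $M$ by 1. The relations obtained so far persist for large $k$, since $\omega_{k+1}=o(e_{k+1})$ on $S$.

Finally, multiply both sequences by $K\ge1$. This preserves those relations and divides the constant in $\omega_{k+1}=O(e_k\rho_k)$ by at least $K$. A large $K$ gives i). □

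In Lemmas 3–5 the sequence is normalized as in Lemma 2, and $k$ is large. Implied constants may depend on the sequence and on $M$, but not on $k$ or on the points considered.

Identify $\mathbf R^5$ with $\mathbf R\times\mathbf C\times\mathbf C$, and write $x=(s,z,w)=(u,w)$, where $u=(s,z)$. Let $\gamma=1+\mathrm i$, and let $a=(-\sqrt{1-\beta^2},\beta)$, a unit vector in the $u$-space. Define

$$Q(x)=zw-\gamma(\beta^2s^2+|z|^2+|w|^2),\qquad \Phi(x)=\phi_1(x)+\mathrm i\phi_2(x)=w+Q(x), \tag{2.5}$$

$$f(x)=\tfrac12\|u+M(\operatorname{Im}w)a\|^2+\tfrac12|w|^2+\tau(\phi_1(x)+\phi_2(x)). \tag{2.6}$$

Both constraints are strictly concave quadratics, because $|zw|\le\frac12(|z|^2+|w|^2)$. Take $\tau>0$ so small that $f$ is strictly convex. Then A) and B) hold with $x^*=0$, $\lambda^*=(\tau,\tau)$ and $Z_*^TGZ_*=I$. Also $P(x)=P_*+O(\|x\|)$, where $P_*(u,w)=(u,0)$.

We need coordinates on the sphere $\|x\|=e_k$. There the equation $\Phi(x)=\sigma$ reads

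$$w=\sigma-zw+\gamma\big(\beta^2e_k^2+(1-\beta^2)(|z|^2+|w|^2)\big).$$

If $|z|\le e_k/2$ and $|\sigma|\le e_k/4$, the right side is a contraction of the disc $|w|\le e_k/2$. Its fixed point depends continuously on $(z,\sigma)$. Setting $s=\pm(e_k^2-|z|^2-|w|^2)^{1/2}$ gives points $X_k^\pm(z,\sigma)$ of norm $e_k$, with $\Phi=\sigma$ and $|s|\ge e_k/\sqrt2$.

Let $\sigma_k$ be the complex number with

$$|\sigma_k|=\omega_k,\qquad \operatorname{Re}\sigma_k\le0,\qquad \operatorname{Im}\sigma_k=\begin{cases}-e_{k+1}/M,&k\in S,\\0,&k\notin S.\end{cases}$$

It exists by Lemma 2 iii). The real part carries infeasibility from step to step without contributing to the leading term of (2.4). The imaginary part produces the slow steps. We seek $x^k$ in the compact set

$$D_k=\begin{cases}\{X_k^+(z,\sigma_k):\ |z|\le e_k/2\},&k-1\notin S,\\[2pt] \{X_k^-(\beta e_k,\sigma):\ |\sigma|\le4\beta^2\rho_k\},&k-1\in S.\end{cases}$$

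For $x\in D_k$ and $x'=(s',z',w')\in D_{k+1}$, put

$$d=x'-x=(d_s,d_z,d_w),\qquad h=P(x)d,\qquad v=d-h,$$

$$\Gamma(x,x')=-\Phi(x+h)-\Phi'(x)v.$$

Here $\Phi'$ is the real derivative. Since $v$ lies in the range of $A(x)$, the equation $\Gamma=0$ says exactly that $v$ is the vertical step following the horizontal step $h$.

**Lemma 3**

For $x\in D_k$ and $x'\in D_{k+1}$,

$$|d_s|\ge0.6e_k,\qquad |\Phi(x')|\le e_k(\omega_k+\beta^2e_k^2)/100. \tag{2.7}$$

Moreover, with $b=-\Phi(x)+\gamma(\beta^2d_s^2+|d_z|^2)$,

$$\Gamma(x,x')=d_zb-\gamma|b|^2-\Phi(x')+O(e_k^2\rho_k). \tag{2.8}$$

**Proof**

If $k\notin S$, then $x'=o(e_k)$ and $|\Phi(x')|=\omega_{k+1}\le\beta^4e_k\rho_k$. As $\beta\le1/10$, this gives (2.7). If $k\in S$, then $s>0>s'$ and

$$|\Phi(x')|\le4\beta^2(\omega_{k+1}+M^2\omega_k^2)\le\omega_{k+1}/25+e_k\omega_k/500,$$

which again gives (2.7).

Because $\Phi$ is quadratic and $\Phi'(x)h=0$,

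$$\Phi(x+h)=\Phi(x)+Q(h),\qquad \Phi(x')=\Phi(x)+\Phi'(x)v+Q(d). \tag{2.9}$$

Thus $\Gamma=Q(h+v)-Q(h)-\Phi(x')$.

Now $\Phi(x)=O(\rho_k)$ and $\Phi(x')=O(e_k\rho_k)$, so $w$, $w'$ and $b$ are $O(\rho_k)$. Therefore

$$Q(d)=-\gamma(\beta^2d_s^2+|d_z|^2)+O(e_k\rho_k),$$

and (2.9) yields $\Phi'(x)v=b+O(e_k\rho_k)$. Since $A(x)=A_*+O(e_k)$, we have

$$v=(0,0,b)+O(e_k\rho_k),\qquad h=(d_s,d_z,0)+O(e_k^2).$$

The difference $Q(h+v)-Q(h)$ is the sum of $Q(v)$ and a bilinear form in $(h,v)$. Substitution shows that it equals $d_zb-\gamma|b|^2+O(e_k^2\rho_k)$. □

**Lemma 4**

There are points $x^k\in D_k$, $k\ge k_0$, with $\Gamma(x^k,x^{k+1})=0$ for every $k\ge k_0$.

**Proof**

We first show that each $x'\in D_{k+1}$ has a predecessor $x\in D_k$ with $\Gamma(x,x')=0$.

Suppose $k-1\notin S$, and let $x=X_k^+(z,\sigma_k)$. Both $-\sigma_k$ and $\gamma$ lie in the closed first quadrant, so by (2.7)

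$$|b|\ge(\omega_k+2\beta^2d_s^2)/\sqrt2\ge(\omega_k+\beta^2e_k^2)/3. \tag{2.10}$$

Also $|b|\le e_k/20+O(e_k^2)$. By (2.8),

$$z+\Gamma/b=z'-\gamma\bar b-\Phi(x')/b+O(e_k^2).$$

If $k\in S$, then $|z'|=\beta e_{k+1}\le e_k/200$; otherwise $z'=o(e_k)$. The right side therefore has modulus at most

$$\left(\frac1{200}+\frac{\sqrt2}{20}+\frac3{100}+o(1)\right)e_k<\frac{e_k}2 .$$

Thus $z\mapsto z+\Gamma/b$ maps the disc $|z|\le e_k/2$ continuously into itself. Brouwer's theorem gives a fixed point, at which $\Gamma=0$.

Suppose next that $k-1\in S$, and let $x=X_k^-(\beta e_k,\sigma)$. Then $k\notin S$ and $\rho_k=o(e_k)$. Hence

$$d_z=-(1+o(1))\beta e_k,\qquad |d_s|\le(1+o(1))e_k,\qquad |\Phi(x')|\le\beta^4e_k\rho_k,$$

and $|b|^2/|d_z|=o(\rho_k)$. By (2.8),

$$\sigma+\Gamma/d_z=\gamma(\beta^2d_s^2+|d_z|^2)-\Phi(x')/d_z+o(\rho_k).$$

This has modulus at most $(2\sqrt2\,\beta^2+\beta^3+o(1))\rho_k<4\beta^2\rho_k$. Brouwer's theorem on the disc $|\sigma|\le4\beta^2\rho_k$ again gives $\Gamma=0$.

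For each $N$ we can now work backwards from a point of $D_N$ to $D_{k_0}$. The sets $D_k$ are compact and $\Gamma$ is continuous, so a diagonal subsequence of these finite chains converges to an infinite chain. □

It remains to produce the horizontal steps. For $h\ne0$, let

$$E(h,y)=\frac{yh^T+hy^T}{\|h\|^2}-\frac{(y^Th)hh^T}{\|h\|^4}$$

be Powell's symmetric correction (see [6]). It satisfies $E(h,y)h=y$ and $\|E(h,y)\|\le3\|y\|/\|h\|$.

**Lemma 5**

A tail of the sequence in Lemma 4 is a run for (2.5)–(2.6), with $B_k\to I$.

**Proof**

Let $h^k=P_k(x^{k+1}-x^k)$ and $g^k=P_k\nabla f(x^k)$. The last term of (2.6) contributes nothing to $g^k$. Using $P_k=P_*+O(e_k)$ and $w^k=\Phi(x^k)+O(e_k^2)$, we find

$$g^k+h^k=\big(u^{k+1}+M(\operatorname{Im}\Phi(x^k))a,\ 0\big)+O(e_k^2). \tag{2.11}$$

If $k\in S$, then $M\operatorname{Im}\Phi(x^k)=-e_{k+1}$, while

$$\|u^{k+1}-e_{k+1}a\|\le|w^{k+1}|=O(\rho_{k+1})=O(e_k^2).$$

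So (2.11) is $O(e_k^2)$. If $k\notin S$, then $u^{k+1}=o(e_k)$. In that case $\operatorname{Im}\Phi(x^k)$ vanishes if $k-1\notin S$, and is $O(\rho_k)=o(e_k)$ if $k-1\in S$.

In all cases $g^k+h^k=o(e_k)$, and (2.7) gives $\|h^k\|\ge e_k/2$. Hence

$$B_k=I-E(h^k,g^k+h^k)$$

tends to $I$ and satisfies $B_kh^k=-g^k$. Thus $h^k$ is the horizontal step of (2.1). Since $\Gamma(x^k,x^{k+1})=0$, the vertical step leads to $x^{k+1}$. □

**Theorem 1**

For a positive sequence $\{e_k\}$, the following are equivalent:

i) it is attained by a run on some problem, of any dimension;

ii) it is admissible;

iii) it is attained by a run on a problem with five variables, a strictly convex quadratic objective and two strictly concave quadratic constraints.

Furthermore, for every admissible sequence, the single problem (2.5)–(2.6) with $M=1$ has a run for which $\|x^k-x^*\|/e_k$ is bounded above and away from zero.

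**Proof**

Lemma 1 shows that i) implies ii), and iii) trivially implies i). Given ii), Lemmas 2–5 produce a run with errors $Ke_k$. Replace $f$ and $\Phi$ by $K^{-2}f(Kx)$ and $K^{-1}\Phi(Kx)$. The same matrices $B_k$ then generate the points $x^k/K$, which proves iii). The last statement follows from the last assertion of Lemma 2. □

Note:

(i) Suppose that each step of an admissible sequence has either $e_{k+1}=e_k$ or $e_{k+1}\le e_k^2$. Then $S$ eventually consists of the steps of the first kind, and (2.11) is $O(e_k^2)$ in every case. So $B_k=I+O(e_k)$.

(ii) Exact projected Hessians attain the same sequences, if $f$ is only required to be $C^2$. Let $\lambda^k$ be the least-squares multipliers, and put
$$F_k=P_k\big(B_k-\nabla_x^2L(x^k,\lambda^k)\big)P_k\to0.$$
For large $k$ and $j>k$ we have $\|x^j-x^k\|\ge e_k/2$ and $e_j=O(e_k)$. Hence the balls of radius $ce_k$ about the $x^k$ are disjoint for small $c>0$. Let $\chi$ be smooth, supported in the unit ball, and equal to 1 near 0. Add to $f$ the series
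$$\tfrac12\sum_k\chi\Big(\frac{x-x^k}{ce_k}\Big)(x-x^k)^TF_k(x-x^k).$$
Its terms have disjoint supports and $C^2$ norms $O(\|F_k\|)$, so it converges in $C^2$. It leaves $\nabla f(x^k)$ and the derivatives at $x^*$ unchanged, and makes $Z_k^TB_kZ_k$ exact at $(x^k,\lambda^k)$. In case (i), $F_k=O(e_k)$ and the new objective has a Lipschitz Hessian. This covers the examples in Theorems 3 and 4 below.

With one active constraint there is exactly one further restriction.

**Theorem 2**

A positive sequence is attained by a run with $t=1$ if and only if it is admissible with a witness that also satisfies

$$\omega_k=O(e_{k+1})+o(e_k). \tag{2.12}$$

Three variables suffice.

**Proof**

Consider a run with $t=1$. If the vector $Z_*^TGY_*$ is zero, then (2.4) gives $e_{k+1}=o(e_k)$, and we take $\omega_k=0$. Otherwise $\|Z_k^TGY_k\|$ has a positive limit, and (2.4) gives (2.12) for $\omega_k=|\Phi(x^k)|$.

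Conversely, in the proof of Lemma 2 enlarge $\varepsilon_k$ so that it also bounds the remainder in (2.12). Then $\omega_k=o(e_k)$ off $S$, and $\omega_k/e_{k+1}$ is bounded above and away from zero on $S$. We may therefore replace $\omega_k$ by $e_{k+1}$ on $S$. After scaling, $e_{k+1}=M\omega_k$ on $S$.

Repeat the construction with $z$ and $w$ real, $\gamma=1$ and $\sigma_k=-\omega_k$, using

$$f=\tfrac12\|u+Mwa\|^2+\tfrac12w^2+\tau\Phi.$$

The final bound in (2.10) now follows from $b\ge\omega_k+\beta^2d_s^2$. Lemmas 3 and 4 are otherwise unchanged, with intervals in place of discs. In (2.11), $\operatorname{Im}\Phi(x^k)$ becomes $\Phi(x^k)$, which equals $-e_{k+1}/M$ on $S$ and is $o(e_k)$ off $S$. So Lemma 5 holds as well. □

### d) The Frequency of Slow Steps

Fix $0<\delta\le1$, and call $k$ a *stall* if $e_{k+1}\ge\delta e_k$. Convergence is 1-step superlinear exactly when there are finitely many stalls for every $\delta$. By (2.2) and (2.3), there is $c_1>0$ such that, at every large stall,

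$$\omega_k\ge c_1e_k,\qquad \omega_{k+1}=O(e_{k+1}^2). \tag{2.13}$$

Thus the ratio $\omega_k/e_k$ collapses after a stall and must recover before the next one. Unless some steps are faster than quadratic, this takes a very long time. Let $\log^*N$ be the number of times the natural logarithm must be applied to $N$ to reach a value at most 1.

**Theorem 3**

Suppose that a run satisfies $e_{k+1}\ge ce_k^2$ for some $c>0$ and all $k$. Then:

i) it has at most $\log^*N+O(1)$ stalls with $k\le N$;

ii) if $t=1$, it converges 1-step superlinearly.

The bound in i) is sharp. There is a run with $t=2$ in which every step has $e_{k+1}=e_k^2$ or $e_{k+1}=e_k$, and the latter occurs $\log^*N+O(1)$ times with $k\le N$.

**Proof**

Put $r_j=\omega_j/e_j$. By (2.2) and the hypothesis, there is $C>1$ such that

$$r_{j+1}+e_{j+1}\le C(r_j+e_j). \tag{2.14}$$

Let $k<l$ be large stalls. By (2.13), $r_{k+1}=O(e_k)$ and $r_l\ge c_1$. Hence there is a largest $i\in[k+1,l]$ with $r_i\le e_k^{1/4}$, and $i<l$. Since $e_j=O(e_k)$ for $j\ge k$, (2.14) gives $c_1\le2C^{l-i}e_k^{1/4}$. Thus

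$$l-i\ge c_2\ln(1/e_k)$$

for a constant $c_2>0$. For $i\le j<l$, the choice of $i$ gives

$$e_{j+1}<e_k^{-1/4}\omega_{j+1}=O(e_j^{7/4}),$$

so $e_{j+1}\le e_j^{3/2}$. Consequently

$$\ln(1/e_l)\ge(3/2)^{l-i}\ge e_k^{-\kappa},\qquad \kappa=c_2\ln(3/2).$$

The values $y,y'$ of $\frac\kappa2\ln(1/e_k)$ at successive large stalls therefore satisfy $y'\ge\frac\kappa2\exp(2y)\ge\exp y$. But the hypothesis implies $\ln(1/e_k)=O(2^k)$. This proves i).

For ii), use a witness satisfying (2.12), and suppose that there are arbitrarily large stalls $l$. By (2.13) and (2.14), $r_{l-1}$ is bounded away from zero. By (2.12), so is $e_l/e_{l-1}$. This contradicts $e_l\le\omega_l/c_1=O(e_{l-1}^2)$.

For sharpness, take $e_0=\omega_0=1/2$ and define

$$k_1=0,\qquad k_{i+1}=k_i+1+\log_2(1/e_{k_i}).$$

Let $e_{k+1}=e_k$ when $k$ is one of the integers $k_i$, and $e_{k+1}=e_k^2$ otherwise. Put

$$\omega_k=2^{\,k-k_i-1}e_{k_i}e_k\qquad(k_i<k\le k_{i+1}).$$

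Then $\omega_k\le e_k$, with equality at each $k_i$, and $\omega_{k+1}\le2e_k\omega_k$. The sequence is admissible, so Theorem 1 supplies a run. Finally, $k_{i+1}\le k_i+1+2^{k_i}\le\exp(k_i)$ for large $i$, which gives at least $\log^*N-O(1)$ stalls. □

The next result determines how fast the other steps must be for stalls to recur with a given spacing. For an integer $q\ge2$, let $\theta_q$ be the positive root of

$$\theta^{q-1}=2+(1+\theta+\dots+\theta^{q-2}).$$

Thus $\theta_2=3$, $\theta_3=(1+\sqrt{13})/2$, and $2<\theta_q\to2$.

**Theorem 4**

If a run satisfies $e_{k+1}/e_k^{\theta_q}\to\infty$, then its large stalls are more than $q$ steps apart. On the other hand, there is a run with $e_{k+1}=e_k$ when $q$ divides $k$, and $e_{k+1}=e_k^{\theta_q}$ otherwise.

**Proof**

Define $\alpha_1=2$ and $\alpha_{j+1}=(1+\alpha_j)/\theta_q$. These numbers decrease, and $\alpha_q=1$ by the definition of $\theta_q$.

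Let $k$ be a large stall. By (2.13), $\omega_{k+1}=O(e_{k+1}^{\alpha_1})$. If $\omega_{k+j}=O(e_{k+j}^{\alpha_j})$, then (2.2) and $\alpha_j\le2$ give

$$\omega_{k+j+1}=O(e_{k+j}^{1+\alpha_j})=o(e_{k+j+1}^{\alpha_{j+1}}).$$

Hence $\omega_{k+j}=o(e_{k+j})$ for $1\le j\le q$. By (2.13), none of these indices is a stall.

For the second statement, take $e_0=\omega_0=1/2$, and put $\omega_{k+j}=e_{k+j}^{\alpha_j}$ when $q$ divides $k$ and $1\le j\le q$. Then $\omega_{k+1}=e_k\omega_k$ for every $k$. Also $\omega_k\le e_k$, with equality when $q$ divides $k$. Theorem 1 applies. □

Theorem 3 of [4] concerns three consecutive errors. We now show that estimates of this form cannot replace (2.2), however many of them are used.

**Theorem 5**

Let $\bar e_0=1/2$, with $\bar e_{k+1}=\bar e_k$ when $k$ is a perfect square and $\bar e_{k+1}=\bar e_k^{\,2}$ otherwise. No run attains this sequence. However, for any $q$ and any real function $F$, if $F(e_k,\dots,e_{k+q})$ tends to zero (or is bounded) along every run, then the same holds along $\{\bar e_k\}$.

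**Proof**

The first statement follows from Theorem 3.

If the second fails, there are infinitely many blocks $(\bar e_k,\dots,\bar e_{k+q})$ on which $|F|$ stays away from zero (or tends to infinity). Pass to a subsequence in which each block has at most one pair of equal terms, and begins with a term no larger than the cube of the last term of the preceding block. Concatenate these blocks into a sequence $\{e_k\}$.

Within each block, put $\omega_k=e_k$ up to and including the first of the equal terms, and $\omega_k=0$ afterwards. If there are no equal terms, put $\omega_k=e_k$ throughout the block. Then (2.2) holds. Theorem 1 gives a run that contradicts the assumption on $F$. □

## 3. Global Considerations

One may ask whether a descent test on the penalty function

$$p(x)=f(x)-\frac1\mu\sum_{i=1}^m\min(0,\phi_i(x))$$

would exclude the runs constructed above. Coleman and Conn [5] show that full steps eventually decrease $p$. A short calculation shows that even the stalls are superlinear steps for $p$.

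Assume $0<\lambda_i^*<1/\mu$ for $i\le t$. In our examples this is arranged by reducing $\tau$, which does not affect the iterates. Near $x^*$,

$$p(x)-p(x^*)=\big[L(x,\lambda^*)-L(x^*,\lambda^*)\big]+\sum_{i=1}^t\big[\lambda_i^*\phi_i(x)-\mu^{-1}\min(0,\phi_i(x))\big].$$

The sum lies between two positive multiples of $\|\Phi(x)\|$. By B), the first bracket lies between $c\|x-x^*\|^2-C\|\Phi(x)\|^2$ and $C\|x-x^*\|^2$, for some $c,C>0$. Hence $p(x^k)-p(x^*)$ lies between positive multiples of $\rho_k$, where $\omega_k=\|\Phi(x^k)\|$.

By (2.2), $\rho_{k+1}=O(e_k\rho_k+\omega_k^2)+o(e_k^2)=o(\rho_k)$. Therefore

$$\frac{p(x^{k+1})-p(x^*)}{p(x^k)-p(x^*)}\to0.$$

Each late step thus achieves almost all of the decrease in $p$ that is locally available.

## 4. Concluding Remarks

### a) The Error Sequences of RQP

Recursive quadratic programming (RQP) with unit steps sets $x^{k+1}=x^k+d^k$, where

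$$\Phi(x^k)+A_k^Td^k=0,\qquad P_k\big(\nabla f(x^k)+B_kd^k\big)=0. \tag{4.1}$$

For this method, in contrast to Theorem 5, three consecutive errors do suffice.

**Theorem 6**

A positive sequence $e_k\to0$ is eventually the error sequence of (4.1), for some problem and bounded matrices $B_k$ satisfying A)–D), if and only if

$$e_{k+1}=O(\min\{e_k,e_{k-1}^2\})+o(e_k). \tag{4.2}$$

**Proof**

The step $d^k$ differs from the step in (2.1) by $O(\|\Phi(x^k)\|+e_k^2)$. The calculation leading to (2.4) therefore gives $e_{k+1}=O(\|\Phi(x^k)\|)+o(e_k)$. Also $\Phi(x^k)$ is both $O(e_k)$ and $O(\|d^{k-1}\|^2)=O(e_{k-1}^2)$. This proves (4.2).

Conversely, (4.2) implies $e_{k+1}=O(e_k)$ and $e_{k+2}=o(e_k)$, so $\sum_{j\ge k}e_j=O(e_k)$. For $x=(s,z,w)\in\mathbf R^3$, take $\phi=w-z^2$ and $f=\frac12\|x\|^2+\phi/4$. Then $x^*=0$ and $G=I$. Define

$$\omega_k=\eta^2\min\{e_k,e_{k-1}^2\},\qquad z_k=\sum_{j>k}\omega_j^{1/2},\qquad w_k=z_k^2-\omega_k.$$

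For small $\eta>0$ and large $k$, both $z_k$ and $|w_k|$ are at most $e_k/2$. Put

$$s_k=(-1)^k(e_k^2-z_k^2-w_k^2)^{1/2},\qquad x^k=(s_k,z_k,w_k),\qquad d^k=x^{k+1}-x^k.$$

Since $\phi(x^{k+1})=-(z_{k+1}-z_k)^2$, the first equation of (4.1) holds.

Let $h=P_kd^k$ and $v=d^k-h$. Then $\|h\|\ge e_k/2$ and $\|v\|\ge\omega_k/2$. By (4.2), we can write $-P_kx^{k+1}=y_1+y_2$, with both vectors in the range of $P_k$, $y_1=O(\omega_k)$ and $y_2=o(e_k)$. Set

$$B_k=I+E(h,y_2)+\frac{y_1v^T+vy_1^T}{\|v\|^2}+C(I-P_k).$$

These matrices are bounded and satisfy D) for large $k$. They are eventually positive definite if $C$ is large. Finally,

$$P_k\big(\nabla f(x^k)+B_kd^k\big)=P_kx^{k+1}+y_1+y_2=0.\qquad\square$$

Every admissible sequence satisfies (4.2). The converse fails: (4.2) permits $e_{k+1}=e_k$ and $e_{k+1}=e_k^2$ in alternation, the kind of behaviour found by Yuan [10], while Theorem 3 forbids this for (2.1). The error sequences of the Coleman–Conn method therefore form a proper subclass of those of RQP.

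### b) Future Work

Our constructions use the freedom that D) leaves in the choice of $B_k$ or, with exact Hessians, the limited smoothness of $f$. We have not characterized the sequences that arise from exact Hessians on analytic problems, or from a particular quasi-Newton update. Theorem 3 shows that two constraints are necessary in Theorem 1, but we do not know whether five variables are.
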